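\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{One-time programs in two laboratories:\\ Unconditional security against LOCC\\ and the limits of privacy amplification}
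\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compile any Boolean circuit with public wiring into a bipartite quantum state of polynomial size, from which two laboratories can learn the value of the circuit on one input of their choice and nothing else. Security holds with exponentially small error against all separable measurements, and hence against computationally unbounded local operations with unlimited classical communication (LOCC). Shared entanglement is tolerated up to any bound fixed in advance. The guarantee is stand-alone and statistical, with a simulator that need not be efficient.

Our starting point is the proposal of Regula and Tomamichel to extend their measured smooth entropies, and their analysis of privacy amplification, to restricted measurements. One-time programs rule out a dimension-free leftover hash lemma for the locally restricted classes. For every extractor on $N$ bits we construct side information, of size polynomial in the circuit size of the extractor, that leaves $N-1$ bits of smooth min-entropy against separable measurements but reveals the first bit of the key to LOCC. With unbounded size, a single source defeats all hash functions, for every class between local and positive-partial-transpose (PPT) measurements. We also show that polynomial-size one-time programs with negligible error are impossible in general against PPT measurements. Finally, we answer, in the stand-alone setting, Liu's question of whether his one-time memories from isolated qubits can be composed into one-time programs.
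\end{abstract}

\tableofcontents

\section{Introduction}

Privacy amplification turns a string that an adversary cannot guess into a key that the adversary cannot tell from uniform. The leftover hash lemma makes this quantitative for both classical~\cite{ILL,BBCM} and quantum side information~\cite{Ren,TSSR}. Its hypothesis and its conclusion are both statements about measurements. The min-entropy is determined by the best measurement for guessing the string~\cite{KRS}, and the trace distance by the best measurement for testing the key.

Regula and Tomamichel~\cite{RT} recently built this viewpoint into the definition of smoothing. They smooth the classical statistics of a measurement, optimise over measurements, and show that the resulting entropy determines the extractable key length up to logarithmic terms. The set of measurements thereby becomes a parameter of the theory, and they proposed to study adversaries who have only a subset $\MM$ at their disposal. The trace distance then becomes a distinguishability norm in the sense of Matthews, Wehner, and Winter~\cite{MWW}, and the entropy is evaluated with the same subset.

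The standard examples of such restrictions come from locality. The side information is divided between two laboratories that may act freely on their own systems and talk as much as they like, but have no quantum channel. Quantum data hiding~\cite{TDL,DLT,EW} shows that this restriction to LOCC can increase the entropy a great deal. It is natural to ask whether the additional entropy can always be turned into key.

One can imagine a way for this to fail. Suppose that the side information is a device that contains the string, accepts one seed, returns the first bit of the corresponding hash value, and then destroys itself. It leaks only one bit, and yet it breaks the key. Devices that evaluate a secret function exactly once are the \emph{one-time programs} of Goldwasser, Kalai, and Rothblum~\cite{GKR}. They can be built from trusted hardware tokens~\cite{GKR,GISVW}. They cannot be built from quantum states against an unrestricted receiver, because a deterministic output can be read without disturbing the state~\cite{BGS}.

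Liu proposed to base one-time programs on a restriction to LOCC~\cite{Liu14a,Liu14b,Liu15}. In his \emph{isolated qubits model}, every qubit is a separate laboratory. He constructed one-time memories, which reveal one of two stored bits, and left open whether they can be composed into programs~\cite[Sec.~1.3]{Liu15}. Later approaches limit the depth and geometry of the adversary's circuits or use random oracles~\cite{Sta25,Sta26}. We know of no earlier polynomial-size one-time program for general circuits that is proven secure against general LOCC. Here we construct one using just two laboratories, each with an unbounded quantum computer.

\subsection{Summary of results}

Our main result is Theorem~\ref{thm:main}. Fix the wiring of a circuit of size $g$, a security parameter $\lambda$, and a bound $e$ on the number of additional ebits that the laboratories share. Every circuit $C$ with this wiring is encoded in a state $\rho_C$ on $\poly(g,\lambda,e)$ qubits. The state can be prepared efficiently, and $C(s)$ can be read efficiently by LOCC for any one input $s$, with error probability at most $2^{-\lambda}$. Conversely, for every separable measurement $\M$, assisted by the $e$ ebits, there are probability distributions $q$ and $W_{s,v}$ such that
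\begin{equation}\label{eq:intro}
 \frac12\Big\|\M(\rho_C)-\sum_s q(s)\,W_{s,C(s)}\Big\|_1\le 2^{-\lambda}\qquad\text{for all }C .
\end{equation}
In words, the outcome can be simulated by choosing an input independently of $C$ and asking for the value of $C$ on that input. We do not bound the running time of this simulation.

The consequence for privacy amplification is Theorem~\ref{thm:pa}. For every hash family $(f_s)_s$ on $N$ bits with circuit size $g$, there is a uniform source with $\poly(g,\log\frac1\ve)$ qubits of side information such that
\begin{equation}
 H_{\min}^{\ve,\SEP}(X|E)_\rho\ge N-1
 \qquad\text{and}\qquad
 \Delta_{\LOCC}(\rho,f_s)\ge\frac12-\ve\quad\text{for every seed }s .
\end{equation}
Here the entropy is that of~\cite{RT} restricted to separable measurements, and $\Delta_{\LOCC}$ is the secrecy error against an LOCC distinguisher. If the size of $E$ is not bounded, one source defeats every function, including functions tailored to that source. This remains true when the entropy is evaluated with PPT measurements and the distinguisher is local.

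Earlier negative results concern criteria based on accessible information~\cite{KRBM} or non-signalling adversaries~\cite{HRW}. Ours uses a min-entropy, stays within quantum theory, and evaluates the entropy with a class of measurements at least as large as that of the distinguisher.

Separability cannot be relaxed to the PPT condition in the main theorem. Proposition~\ref{prop:ppt} shows that security with small error $\ve$ against PPT measurements needs $\Omega(\min\{2^k,\ve^{-2}\})$ qubits, already for affine functions of $k$ bits. So~\eqref{eq:intro} cannot be proved by partial transposition alone, the usual method in data hiding. We combine that method with an uncertainty relation and a two-source extractor. When the pieces of the program are held in different laboratories, a simpler argument suffices, and Theorem~\ref{thm:iso} uses it to obtain stand-alone secure one-time programs from Liu's memories.

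\section{Preliminaries}

\subsection{Restricted measurements and conditional entropies}

All systems are finite-dimensional and logarithms are binary. Averages $\EE$ are uniform unless a distribution is specified, and $[\,\cdot\,]$ denotes the indicator of a condition. A measurement $\M=(M_t)_t$ is a POVM with finitely many outcomes, and $\M(R)$ is the vector $(\Tr M_tR)_t$. We write $\mu_+$ and $\mu_-$ for the positive and negative parts of a vector.

On a bipartite system $E=AB$ we use the classes
\begin{equation}
 \LO\subseteq\LOCC\subseteq\SEP\subseteq\PPT .
\end{equation}
In $\LO$ the laboratories measure independently and combine the outcomes. In $\LOCC$ they may interact classically for any number of rounds. A measurement is in $\SEP$ if every $M_t$ is a sum of tensor products of positive operators. It is in $\PPT$ if every partial transpose $M_t^\Gamma$ is positive. We write $\SEP_e$ for separable measurements acting on $E$ together with $e$ additional ebits. By teleportation, this includes LOCC with $e$ qubits of quantum communication.

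The norm $\|R\|_\Gamma:=\|R^\Gamma\|_1$ is multiplicative under tensor products. If $\M\in\PPT$, then $(M_t^\Gamma)_t$ is a measurement and $\Tr M_tR=\Tr M_t^\Gamma R^\Gamma$. Hence
\begin{equation}\label{eq:gamma}
 \|\M(R)\|_1\le\|R\|_\Gamma\qquad\text{for all }\M\in\PPT .
\end{equation}

Let $\rho_{XE}=\sum_xp_X(x)\proj x\otimes\rho_x$. For a class $\MM$ of measurements on $E$, define
\begin{equation}\label{eq:hmin}
 H_{\min}^{\ve,\MM}(X|E)_\rho:=-\log\inf_{\gamma>0,\ \sigma_E}\Big\{\gamma\ \Big|\ \sum_x\sup_{\M\in\MM}\big\|\M\big(p_X(x)\rho_x-\gamma\sigma_E\big)_+\big\|_1\le\ve\Big\},
\end{equation}
where $\sigma_E$ ranges over states. The measurement may depend on $x$. For the class of all measurements, this is the measured smooth min-entropy of~\cite{RT}. It can only increase when $\MM$ shrinks. We also write $p^{\MM}_{\rm guess}(X|E)_\rho$ for the best probability of guessing $X$ by a measurement in $\MM$.

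The secrecy error of a function $f$ with values in $\{0,1\}^m$ is
\begin{equation}
 \Delta_\MM(\rho,f):=\frac12\sum_z\sup_{\M\in\MM}\Big\|\M\Big(\sum_{x:f(x)=z}p_X(x)\rho_x-2^{-m}\rho_E\Big)\Big\|_1 .
\end{equation}
For a hash family with a public seed, one averages this over the seed. Suppose that a measurement in $\MM$ predicts the first $\ell$ bits of $f(X)$ with probability $P$. Comparing the prediction with the key gives
\begin{equation}\label{eq:predict}
 \Delta_\MM(\rho,f)\ge P-2^{-\ell}.
\end{equation}

\subsection{One-time programs}

A \emph{layout} is a Boolean circuit with $k\ge1$ inputs and $\ell\ge 1$ outputs whose gates have fan-in two and unspecified truth tables. Its size counts inputs, gates, and outputs. A \emph{program} $C$ assigns a truth table to every gate and thus computes a function $C\colon\{0,1\}^k\to\{0,1\}^\ell$. The layout is public and the program is secret. Gates with constant truth tables supply secret data.

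\begin{definition}\label{def:otp}
States $\rho_C$, indexed by a family of programs or functions with common domain and range, form an \emph{$\ve$-one-time program against $\MM$} if the following hold.
\begin{enumerate}
\item[(i)] \emph{Correctness.} For every input $s$ there is an LOCC measurement that, for every $C$, returns $C(s)$ from $\rho_C$ with probability at least $1-\ve$.
\item[(ii)] \emph{Security.} For every $\M\in\MM$ there are a distribution $q$ on inputs and distributions $W_{s,v}$ on outcomes such that, for every $C$,
\[ \frac12\Big\|\M(\rho_C)-\sum_sq(s)\,W_{s,C(s)}\Big\|_1\le\ve . \]
\end{enumerate}
\end{definition}

We will always verify security through the following criterion.

\begin{lemma}[Simulation criterion]\label{lem:sim}
Suppose that non-negative vectors $\mu_\emptyset,\mu_{s,v}$ and numbers $q_s\ge0$ satisfy
\[
 \Big\|\M(\rho_C)-\mu_\emptyset-\sum_s\mu_{s,C(s)}\Big\|_1\le\delta\ \text{ for all }C,
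 \qquad \sum_s\max_v\big|\|\mu_{s,v}\|_1-q_s\big|\le\delta' .
\]
Then condition (ii) holds for $\M$ with $\ve=\delta+\delta'$.
\end{lemma}
\begin{proof}
We may assume $\delta+\delta'<1$. Fix an input $s_0$, add $\mu_\emptyset$ to every $\mu_{s_0,v}$, and add $\|\mu_\emptyset\|_1$ to $q_{s_0}$. Let $W_{s,v}$ be the normalisation of $\mu_{s,v}$, chosen arbitrarily if $\mu_{s,v}=0$. Then $\sum_sq_sW_{s,C(s)}$ is within $\ell_1$ distance $\delta+\delta'$ of $\M(\rho_C)$. In particular $|\sum_sq_s-1|\le\delta+\delta'$, so normalising $q$ adds at most $\delta+\delta'$ to the distance.
\end{proof}

\section{Additive encodings from data hiding}

\subsection{Motivation: reading one parity of a Bell label}

For $a,a'\in\FF_2^j$, let $\Phi_{a,a'}$ be the state of $j$ Bell pairs on which
\[ T_{\xi,\chi}:=Z^\xi X^\chi\otimes Z^\xi X^\chi \qquad(\xi,\chi\in\FF_2^j)\]
has eigenvalue $(-1)^{\xi\cdot a+\chi\cdot a'}$. Take the uniformly random label $(a,a')$ as the source. Any one parity of the label can be read by local Pauli measurements. On the other hand, $\|\Phi_{a,a'}^\Gamma\|_\infty=2^{-j}$, so no PPT measurement guesses the whole label with probability above $2^{-j}$. These standard facts already show that linear hashing fails against LOCC at entropy rate $1/2$.

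The example leaves room for nonlinear hashing or higher entropy rates, because the laboratories learn $j$ bits and can only choose among linear functions. We now arrange for one reading to exclude all others.

\subsection{Exclusion along the edges of a graph}

Our building block stores two bits so that either can be read locally, while their sum is hidden. Hiding the sum is known to characterise one-out-of-two oblivious transfer~\cite{DFSS}. The partial-transpose estimate is of the kind introduced in~\cite{TDL,DLT}. Related complementary observables of Bell-diagonal states appear in~\cite{Lock}.

\begin{lemma}[Exclusion states]\label{lem:graph}
Let $(V,\mathcal E)$ be a graph and let $n\ge1$. There are bipartite states $\omega_z$, $z\in\FF_2^V$, on $|V|+4n|\mathcal E|$ qubits with the following properties.
\begin{enumerate}
\item[(i)] Each bit $z_i$ can be read with certainty by single-qubit Pauli measurements. All bits of an independent set can be read, even if its vertices are chosen adaptively.
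\item[(ii)] One has $\omega_z=\sum_{U\subseteq V}(-1)^{\sum_{i\in U}z_i}\,\widehat\omega_U$ with Hermitian operators $\widehat\omega_U$. They are traceless for $U\ne\emptyset$, and $\|\widehat\omega_U\|_\Gamma\le2^{-n}$ whenever $U$ contains an edge.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $Q(a)=\sum_{j=1}^na_{2j-1}a_{2j}$ for $a\in\FF_2^{2n}$. For every edge prepare $\Phi_{a,a'}$ with independent uniform labels. Assign the \emph{share} $Q(a)$ to one endpoint and the share $Q(a')$ to the other. Let $z'_i$ be the sum of $z_i$ and all shares assigned to $i$, and give $\proj{z'}$ to laboratory $A$. The average over all labels is $\omega_z$.

The laboratories obtain $a$ by measuring all qubits of an edge in the $Z$ basis and comparing. They obtain $a'$ in the same way from the $X$ basis. An independent set needs at most one share from each edge, which proves (i).

Let $\Theta_{\iota\iota'}=\EE_{a,a'}(-1)^{\iota Q(a)+\iota'Q(a')}\Phi_{a,a'}$ for $\iota,\iota'\in\{0,1\}$. Expanding $\proj{z'}$ in products of $Z$ operators gives the decomposition in (ii) with
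\[ \widehat\omega_U=2^{-|V|}Z^U\otimes\bigotimes_{(i,i')\in\mathcal E}\Theta_{[i\in U],[i'\in U]} . \]
The operators $\Theta_{00},\Theta_{10},\Theta_{01}$ have trace norm one. They are combinations of the $T_{\xi,0}$ or of the $T_{0,\chi}$, so they are invariant under $\Gamma$. It remains to show that $\|\Theta_{11}\|_\Gamma=2^{-n}$, and by multiplicativity we may take $n=1$.

We have $\EE_a(-1)^{Q(a)+\xi\cdot a}=\frac12(-1)^{Q(\xi)}$ and $T_{\xi,\chi}^\Gamma=(-1)^{\xi\cdot\chi}T_{\xi,\chi}$. Therefore
\[
 \Theta_{11}^\Gamma=\frac1{64}\sum_{\xi,\chi\in\FF_2^2}(-1)^{Q(\xi)+Q(\chi)+\xi\cdot\chi}\,T_{\xi,\chi}
 =\frac1{64}\sum_{\xi,\chi\in\FF_2^2}(-1)^{(\xi_1+\chi_2)(\xi_2+\chi_1)}\,T_{\xi,\chi}.
\]
The eigenvalue of this operator on $\Phi_{a,a'}$ is $\pm\frac18$ if $a'=(a_2,a_1)$ and zero otherwise. Its trace norm is $\frac12$.
\end{proof}

This suffices when we can afford to store the whole truth table.

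\begin{proposition}\label{prop:table}
The Boolean functions on a set of $S$ inputs have a $2^{-\lambda}$-one-time program against $\PPT$ on $O(S^2(S+\lambda))$ qubits. Evaluation is exact and uses a measurement in $\LO$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:graph} to the complete graph on the inputs, with $n=S+\lambda+1$ and with $z$ the truth table. Given $\M\in\PPT$, put $\phi_U=\M(\widehat\omega_U)$ and $\psi=\sum_{|U|\ge2}|\phi_U|$, with entrywise absolute values. Then $\|\psi\|_1\le2^{S-n}$ by~\eqref{eq:gamma}.

For each outcome, choose $z$ so that all the terms $(-1)^{z_s}\phi_{\{s\}}$ are non-positive at that outcome. Since $\M(\omega_z)\ge0$, it follows that
\[ \mu_\emptyset:=\phi_\emptyset-\sum_s|\phi_{\{s\}}|+\psi\ge0 .\]
Set $\mu_{s,v}=|\phi_{\{s\}}|+(-1)^v\phi_{\{s\}}\ge0$. Its mass does not depend on $v$, because $\widehat\omega_{\{s\}}$ is traceless. Lemma~\ref{lem:sim} applies with $\delta=2\|\psi\|_1\le2^{-\lambda}$ and $\delta'=0$.
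\end{proof}

\subsection{From truth tables to circuits}

To reduce the size we store one small table for each gate. The construction is a variant of the evaluation with masked wires and consistency checks used for hardware tokens by Goyal et al.~\cite{GISVW}.

\begin{lemma}[Gate tables]\label{lem:garble}
For every layout there are a graph of polynomial size and an efficient randomised map from programs $G$ to strings $z\in\FF_2^V$ with the following properties.
\begin{enumerate}
\item[(i)] For every input $s$, the value $G(s)$ can be computed efficiently by adaptively reading an independent set of bits of $z$.
\item[(ii)] For every independent set $U$ there is an input $s(U)$ such that the distribution of $z|_U$ depends on $G$ only through $G(s(U))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the layout have $m$ outputs. Call inputs and gates \emph{nodes}, and let $o_u\in\FF_2^m$ indicate the output positions carried by node $u$. Choose the following independently:
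\begin{itemize}
\item a uniform mask $r_u\in\FF_2$ for each node $u$;
\item two uniform tags $\tau_{w,0},\tau_{w,1}\in\FF_2^m$ for each wire $w$ between nodes;
\item vectors $\varsigma_u\in\FF_2^m$, uniform subject to $\sum_u\varsigma_u=0$.
\end{itemize}

Each node has a table. For an input node, the entries are indexed by a bit $s_u$, and we put $y_u=s_u$. For a gate with truth table $G_u$ and incoming wires $w_1,w_2$ from nodes $u_1,u_2$, the entries are indexed by two bits $j_{w_1},j_{w_2}$, and we put $y_u=G_u(j_{w_1}+r_{u_1},\,j_{w_2}+r_{u_2})$. The entry consists of the bit $\hat y_u=y_u+r_u$ and the vector
\[ \varsigma_u+y_uo_u+\sum_{w\text{ leaving }u}\tau_{w,\hat y_u}+\sum_{w\text{ entering }u}\tau_{w,j_w}. \]
The string $z$ lists all entries. Two positions are adjacent if they lie in different entries of the same table.

Every independent set is contained in a selection of one entry per table. Fix a selection, that is, an input $s$ and a bit $j_w$ for every wire. The selected bits $\hat y_u$ are independent and uniform, since in topological order each contains a new mask. Given the masks and tags, the selected vectors are uniform subject to their sum. Writing $u(w)$ for the source of $w$, this sum is
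\[ \sum_uy_uo_u+\sum_w\big(\tau_{w,\hat y_{u(w)}}+\tau_{w,j_w}\big). \]
If $j_w=\hat y_{u(w)}$ for all $w$, then by induction $y_u$ is the value of node $u$ on input $s$, and the sum equals $G(s)$. Otherwise the sum is uniform given the masks. This describes the distribution of the selected entries in terms of $G(s)$ alone and proves (ii). For (i), read the tables in topological order with $j_w=\hat y_{u(w)}$ and add the vectors.
\end{proof}

Let $\omega_G=\EE\,\omega_z$ be the state obtained by composing Lemmas~\ref{lem:graph} and~\ref{lem:garble}. Call a layout \emph{affine-complete} if every affine map over $\FF_2$ from inputs to outputs is computed by one of its programs. Any layout can be made affine-complete at polynomial cost. Add a circuit for an affine map with secret coefficients, and let the final gates pass on the output of one circuit or the other.

For an affine-complete layout, fix one program for each affine map and let $L$ be uniform among these programs. Define the states
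\begin{equation}
\begin{gathered}
 \omega_\emptyset=\EE\,\omega_L,\qquad \omega_{s\mapsto v}=\EE\big(\omega_L\,\big|\,L(s)=v\big),\\
 \omega_{s\mapsto v,\,s'\mapsto v'}=\EE\big(\omega_L\,\big|\,L(s)=v,\ L(s')=v'\big)\quad(s\ne s').
\end{gathered}
\end{equation}

\begin{proposition}[Additivity]\label{prop:add}
Let $S=2^k$ and $\eta=2^{|V|-n}$. For every program $G$ of an affine-complete layout, all $s\ne s'$, and all $v,v'$,
\begin{align}
 \Big\|\omega_G-\omega_\emptyset-\sum_s\big(\omega_{s\mapsto G(s)}-\omega_\emptyset\big)\Big\|_\Gamma&\le2S\eta,\label{eq:add1}\\
 \big\|\omega_{s\mapsto v,\,s'\mapsto v'}-\omega_{s\mapsto v}-\omega_{s'\mapsto v'}+\omega_\emptyset\big\|_\Gamma&\le4\eta.\label{eq:add2}
\end{align}
\end{proposition}
\begin{proof}
In the expansion of Lemma~\ref{lem:graph}, group the independent sets $U$ according to $s(U)$. This gives
\[ \omega_G=\sum_sR_s(G(s))+N_G,\qquad\|N_G\|_\Gamma\le\eta, \]
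with Hermitian operators $R_s(v)$ that do not depend on $G$.

The values of $L$ at up to three distinct inputs are independent and uniform. So the main term of $\omega_\emptyset$ is $\sum_s\EE_vR_s(v)$, and each of up to two conditions $L(s)=v$ adds $R_s(v)-\EE_{v'}R_s(v')$ to it. The main terms therefore cancel in both~\eqref{eq:add1} and~\eqref{eq:add2}. What remains is a combination of operators $N_G$ with total absolute weight at most $2S$ and $4$, respectively.
\end{proof}

\section{One-time programs against separable measurements}

\begin{theorem}\label{thm:main}
For every layout of size $g$ and all integers $\lambda\ge1$ and $e\ge0$, the programs of the layout have a $2^{-\lambda}$-one-time program against $\SEP_e$ on $\poly(g,\lambda,e)$ qubits. Preparation and honest evaluation take time $\poly(g,\lambda,e)$.
\end{theorem}

By Proposition~\ref{prop:add}, the probability of any outcome is essentially a sum of terms that each depend on one value of the program. These terms may be negative, so they need not describe a simulator. In Proposition~\ref{prop:table} we obtained positivity by inserting the worst truth table. That table is no longer available, since few truth tables have small circuits.

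We restore positivity by encrypting the output with a pad, which is read by measuring a second, much larger system in one of many mutually unbiased bases. For a product outcome, a pad is useful only to the extent that one laboratory is concentrated in the corresponding basis. An uncertainty relation allows each laboratory to be concentrated in essentially one basis, which leaves two candidates. To exclude the second, we let the program itself reveal which basis belongs to the input $s$. Equation~\eqref{eq:add2} then prevents the laboratories from knowing the bases of two inputs.

\subsection{Pads from mutually unbiased bases}

Let $p>3$ be a prime and let $\zeta$ be the root of unity $\exp(2\pi\mathrm i/p)$. For $h\in\FF_p$, the vectors
\[ \ket{h,y}=p^{-1/2}\sum_{j\in\FF_p}\zeta^{\,yj-hj^2/2}\ket j\qquad(y\in\FF_p) \]
form an orthonormal basis of $\mathbb C^p$, with exponents computed in $\FF_p$. Vectors with different $h$ have overlap $p^{-1/2}$ in modulus~\cite{WF}. Laboratory $B$ uses the complex conjugate vectors $\ket{\overline{h,y}}$.

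Let $\mathsf X\ket j=\ket{j+1}$ and $\mathsf Z\ket j=\zeta^j\ket j$. For $u=(u_0,u_1)\in\FF_p^2$, let $\Psi_u$ be the projector onto
\[ (\mathsf Z^{u_0}\mathsf X^{u_1}\otimes\id)\;p^{-1/2}\sum_j\ket j\ket j .\]
These projectors sum to $\id$. We have $\sum_j\ket j\ket j=\sum_y\ket{h,y}\ket{\overline{h,y}}$, and $\mathsf Z^{u_0}\mathsf X^{u_1}\ket{h,y}$ is proportional to $\ket{h,y+u_0+hu_1}$. Measuring both halves of $\Psi_u$ in basis $h$ thus gives outcomes with $y-y'=u_0+hu_1$.

Define $\kappa(a)=\lfloor2^\ell(a^3\bmod p)/p\rfloor$, read as an $\ell$-bit string. The pad in basis $h$ is $\kappa(u_0+hu_1)$. The projector onto pad value $c$ is
\begin{equation}\label{eq:Pi}
 \Pi_{h,c}:=\sum_{u:\,\kappa(u_0+hu_1)=c}\Psi_u=\sum_{y,y':\,\kappa(y-y')=c}\proj{h,y}\otimes\proj{\overline{h,y'}} .
\end{equation}
We need two properties of the pad. The first is that $\kappa(y-y')$ is a two-source extractor below entropy rate $1/2$.

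\begin{lemma}[Extraction]\label{lem:ext}
There is an absolute constant $p_0$ such that the following holds for all primes $p\ge p_0$, with $K=\lceil p^{0.49}\rceil$. If $\phi,\psi\colon\FF_p\to\mathbb C$ have $\ell_1$ norm at most $1$ and supremum norm at most $1/K$, then for all $\ell$ and $c$,
\[ \Big|\sum_{y,y'}\phi(y)\psi(y')\big([\kappa(y-y')=c]-2^{-\ell}\big)\Big|\le p^{-1/300}. \]
\end{lemma}

This follows by Bourgain's method~\cite{Bou} from a bound of Mansfield and Mudgal~\cite{MM}. The derivation is in Appendix~\ref{app:ext}.

The second property is that the pads for small $h$ can be predicted from a short digest of $u$. Fix integers $b\ge1$ and $H\le p$. For $j=0,\dots,3$, let $d_j\in[0,1)$ be the number $\big(\binom3ju_0^{3-j}u_1^j\bmod p\big)/p$ truncated to $b$ binary digits. The digest $d(u)=(d_0,\dots,d_3)$ has $4b$ bits. For integers $0\le h<H$, put
\[ \tilde\kappa_d(h)=\Big\lfloor2^\ell\sum_{j=0}^3d_jh^j\Big\rfloor\bmod2^\ell .\]

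\begin{lemma}[Digest]\label{lem:digest}
For every integer $0\le h<H$,
\[ \Pr_u\big(\tilde\kappa_{d(u)}(h)\ne\kappa(u_0+hu_1)\big)\le\nu:=3\cdot2^\ell\big(4H^32^{-b}+1/p\big). \]
\end{lemma}
\begin{proof}
The element $a=u_0+hu_1$ is uniform. Without truncation, $\sum_jd_jh^j$ would have fractional part $(a^3\bmod p)/p$. Truncation lowers the sum by less than $4H^32^{-b}$. A discrepancy therefore requires $(a^3\bmod p)/p$ to lie in one of $2^\ell$ intervals of this length. Each interval accounts for at most $4H^32^{-b}p+1$ residues, and each residue has at most three cube roots.
\end{proof}

The circuit that computes $\tilde\kappa_d$ does not depend on $p$. This is what allows us to choose $p$ last.

\subsection{Construction}

Let the given layout have $k$ inputs and $\ell$ outputs, and set
\begin{equation}\label{eq:par1}
 S=2^k,\qquad r=2k+\lambda+4,\qquad H=2^r,\qquad b=3r+k+\ell+\lambda+7 .
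\end{equation}
Identify $r$-bit strings with integers $0\le h<H$. Averages and sums over $h$ refer to this range. For a program $C$, an affine map $\mathsf h\colon\FF_2^k\to\FF_2^r$, and a digest $d$, define
\begin{equation}
 G_{C,\mathsf h,d}(s)=\big(\mathsf h(s),\ C(s)\oplus\tilde\kappa_d(\mathsf h(s))\big).
\end{equation}
Here $\mathsf h$ plays the role of a one-time authentication tag~\cite{WC}. All these functions are programs of one affine-complete layout of size $\poly(g,\lambda)$. Let $(V,\mathcal E)$ be the graph that Lemma~\ref{lem:garble} assigns to this layout, and set
\begin{equation}\label{eq:par2}
 n=|V|+e+4b+k+\lambda+4,\qquad D=2^{|V|+4n|\mathcal E|+2e}.
\end{equation}
Finally, choose a prime
\begin{equation}\label{eq:par3}
 p\ge\max\big\{p_0,\ (2^{\lambda+\ell+6}SHD^2)^{300}\big\}
\end{equation}
that is at most twice this bound. The one-time program is
\begin{equation}
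 \rho_C=\EE_{u,\mathsf h}\ \Psi_u\otimes\omega_{G_{C,\mathsf h,d(u)}} .
\end{equation}

To evaluate it on $s$, the laboratories read $G_{C,\mathsf h,d(u)}(s)$ from the second factor. They then measure the first factor in basis $\mathsf h(s)$ and remove the pad. By Lemma~\ref{lem:digest}, the result equals $C(s)$ except with probability at most $\nu$.

\subsection{Security}

From now on we include the $e$ additional ebits in every state denoted by $\omega$, and hence in $\rho_C$. They multiply the norm $\|\cdot\|_\Gamma$ by $2^e$, so Proposition~\ref{prop:add} holds with $\eta=2^{|V|+e-n}$. The state $\Psi_u$ lives on a system $A_0B_0$ of dimension $p^2$. The states $\omega$ live on a system $A_1B_1$ of dimension $D$.

Fix a measurement $\M$ that is separable between $A_0A_1$ and $B_0B_1$. It suffices to simulate a refinement of $\M$. We may thus assume that
\begin{equation}\label{eq:prod}
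 M_t=m_t\,\alpha^t_{A_0A_1}\otimes\beta^t_{B_0B_1},\qquad\sum_tm_t=p^2D,
\end{equation}
where $\alpha^t,\beta^t$ are states and $m_t\ge0$.

Define the states
\[
 \sigma_\emptyset=p^{-2}\,\id\otimes\omega_\emptyset,\qquad
 \sigma_{s,v}=p^{-2}\,\EE_h\sum_c\Pi_{h,c}\otimes\omega_{s\mapsto(h,v\oplus c)} .
\]
Since $\EE_{h,c}\,\omega_{s\mapsto(h,c)}=\omega_\emptyset$, they satisfy
\begin{equation}\label{eq:diff}
 \sigma_{s,v}-\sigma_\emptyset=p^{-2}\,\EE_h\sum_c\big(\Pi_{h,c}-2^{-\ell}\id\big)\otimes\omega_{s\mapsto(h,v\oplus c)} .
\end{equation}
The proof has three steps. The first shows that the large entangled system does not spoil additivity.

\begin{lemma}[Additivity of the full state]\label{lem:step1}
For every $C$,
\[ \Big\|\M(\rho_C)-\M(\sigma_\emptyset)-\sum_s\M\big(\sigma_{s,C(s)}-\sigma_\emptyset\big)\Big\|_1\le\ve_1:=2^{4b+1}S\eta+2S\nu . \]
\end{lemma}
\begin{proof}
Apply~\eqref{eq:add1} to each $G_{C,\mathsf h,d}$. The value $\mathsf h(s)$ is uniform and independent of $u$, so
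\[ \rho_C=\sigma_\emptyset+\sum_s\big(\tilde\sigma_{s,C(s)}-\sigma_\emptyset\big)+\sum_d\Xi_d\otimes N_d , \]
where $\|N_d\|_\Gamma\le2S\eta$ and
\[ \tilde\sigma_{s,v}=\EE_{u,h}\,\Psi_u\otimes\omega_{s\mapsto(h,\,v\oplus\tilde\kappa_{d(u)}(h))},\qquad \Xi_d=p^{-2}\sum_{u:\,d(u)=d}\Psi_u . \]
Partial transposition preserves the Hilbert--Schmidt norm, so $\|\Xi_d\|_\Gamma\le p\|\Xi_d\|_2\le1$. There are at most $2^{4b}$ digests. By~\eqref{eq:gamma}, the last sum contributes at most $2^{4b+1}S\eta$ after the measurement. Finally, Lemma~\ref{lem:digest} and~\eqref{eq:Pi} give $\|\tilde\sigma_{s,v}-\sigma_{s,v}\|_1\le2\nu$.
\end{proof}

The second step separates concentrated and spread-out parts, in the spirit of the analysis of rectangles in communication complexity~\cite{GLMWZ}. For each outcome $t$, consider the positive operators
\[ \alpha^t_{h,y}=\bra{h,y}\alpha^t\ket{h,y}\ \text{ on }A_1,\qquad \beta^t_{h,y}=\bra{\overline{h,y}}\beta^t\ket{\overline{h,y}}\ \text{ on }B_1 .\]
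Define the sets of \emph{heavy} values
\[ Y^t_h=\{y:\Tr\alpha^t_{h,y}>1/K\},\qquad \bar Y^t_h=\{y:\Tr\beta^t_{h,y}>1/K\}. \]
Each has fewer than $K$ elements. Let $P^t_h$ on $A_0$ and $\bar P^t_h$ on $B_0$ project onto the corresponding basis vectors, and set
\[ J^t_h=\id-(\id-P^t_h)\otimes(\id-\bar P^t_h). \]
This projector commutes with $\Pi_{h,c}$ by~\eqref{eq:Pi}. Write $h_L(s)$ for the first $r$ bits of $L(s)$. We define the non-negative vectors
\begin{align}
 \mu_{s,v}(t)&=p^{-2}\,\EE_h\sum_c\Tr M_t\big(J^t_h\Pi_{h,c}\otimes\omega_{s\mapsto(h,v\oplus c)}\big),\\
 \bar\mu_s(t)&=p^{-2}\,\EE_{h,c}\Tr M_t\big(J^t_h\otimes\omega_{s\mapsto(h,c)}\big)
 =p^{-2}\,\EE_L\Tr M_t\big(J^t_{h_L(s)}\otimes\omega_L\big).\label{eq:mubar}
\end{align}

\begin{lemma}[Only heavy values matter]\label{lem:step2}
For all $s$ and $v$,
\[ \big\|\M(\sigma_{s,v}-\sigma_\emptyset)-(\mu_{s,v}-\bar\mu_s)\big\|_1\le\ve_2:=2^\ell D^2p^{-1/300}. \]
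\end{lemma}
\begin{proof}
By~\eqref{eq:diff}, the entry of this vector at $t$ is
\[ p^{-2}\,\EE_h\sum_c\Tr M_t\Big((\id-J^t_h)\big(\Pi_{h,c}-2^{-\ell}\id\big)\otimes\omega_{s\mapsto(h,v\oplus c)}\Big). \]
Fix $h,c$ and abbreviate the last state by $\omega$. By~\eqref{eq:Pi} and~\eqref{eq:prod}, the trace equals
\begin{equation}\label{eq:light}
 m_t\sum_{y\notin Y^t_h,\ y'\notin\bar Y^t_h}\big([\kappa(y-y')=c]-2^{-\ell}\big)\,\Tr\big(\alpha^t_{h,y}\otimes\beta^t_{h,y'}\big)\omega .
\end{equation}
Expand the last trace in a product basis of $A_1B_1$. The absolute values of the matrix entries of $\omega$ sum to at most $D\|\omega\|_2\le D$. Each is multiplied by a fixed entry of $\alpha^t_{h,y}$ and a fixed entry of $\beta^t_{h,y'}$.

An entry of a positive matrix is bounded in modulus by the trace. As a function of $y$, set to zero on $Y^t_h$, the entry of $\alpha^t_{h,y}$ therefore has $\ell_1$ norm at most $1$ and supremum norm at most $1/K$. The same holds for $\beta^t$. Lemma~\ref{lem:ext} bounds the modulus of~\eqref{eq:light} by $m_tDp^{-1/300}$. Summing over $c$ and $t$, and using $\sum_tm_t=p^2D$, gives the claim.
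\end{proof}

We now know that $\M(\rho_C)$ is close to $\mu_*+\sum_s\mu_{s,C(s)}$, where
\[ \mu_*:=\M(\sigma_\emptyset)-\sum_s\bar\mu_s \]
does not depend on $C$. The last step shows that $\mu_*$ is almost non-negative.

\begin{lemma}[At most one input is heavy]\label{lem:step3}
With $\theta=HK/\sqrt p$,
\[ \|(\mu_*)_-\|_1\le\ve_3:=2S\theta+\frac{4S^2}H+2S^2\eta . \]
\end{lemma}
\begin{proof}
Fix $t$. There are at most $HK$ vectors $\ket{h,y}$ with $y\in Y^t_h$. Their Gram matrix has unit diagonal and off-diagonal entries of modulus at most $p^{-1/2}$. Its norm is thus at most $1+\theta$, which gives $\sum_hP^t_h\le(1+\theta)\id$.

The operators $F^t_h=P^t_h/(1+\theta)$, completed by one more outcome, form a measurement $(F^t_i)_i$ on $A_0$. Define $(\bar F^t_j)_j$ on $B_0$ in the same way. Since $\|P^t_h-F^t_h\|_\infty\le\theta$, and likewise on $B_0$,
\[
 J^t_h\le2\theta\,\id+\id-(\id-F^t_h)\otimes(\id-\bar F^t_h)=2\theta\,\id+\sum_{i,j}\big[h\in\{i,j\}\big]\,F^t_i\otimes\bar F^t_j .
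\]
Set
\[ M_{tij}=p^{-2}\Tr_{A_0B_0}M_t\big(F^t_i\otimes\bar F^t_j\otimes\id\big). \]
By~\eqref{eq:prod}, each $M_{tij}$ is a product of positive operators on $A_1$ and $B_1$. Summing first over $i,j$ and then over $t$ gives the identity. So $(M_{tij})_{t,i,j}$ is a separable measurement on $A_1B_1$.

Let $n_{ij}(L)$ be the number of inputs $s$ with $h_L(s)\in\{i,j\}$. Equation~\eqref{eq:mubar} and the bound on $J^t_h$ give
\[ \mu_*(t)\ge-2S\theta\Tr M_t\sigma_\emptyset+\sum_{i,j}\EE_L\big(1-n_{ij}(L)\big)\Tr M_{tij}\,\omega_L . \]
Every integer $a\ge0$ satisfies $a-1\le\binom a2$. Hence
\begin{equation}\label{eq:pairs}
 \|(\mu_*)_-\|_1\le2S\theta+\sum_{\{s,s'\}}\ \sum_{t,i,j}\EE_L\big[h_L(s),h_L(s')\in\{i,j\}\big]\Tr M_{tij}\,\omega_L ,
\end{equation}
where the outer sum runs over unordered pairs of distinct inputs.

Fix such a pair, and let $\omega^{h,h'}=\EE(\omega_L\,|\,h_L(s)=h,\ h_L(s')=h')$. Average~\eqref{eq:add2} over the last $\ell$ bits of $v$ and $v'$. This gives a Hermitian $N_{h,h'}$ with $\|N_{h,h'}\|_\Gamma\le4\eta$ and
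\begin{align*}
 \omega^{h,h'}&=\EE\big(\omega_L\,|\,h_L(s)=h\big)+\EE\big(\omega_L\,|\,h_L(s')=h'\big)-\omega_\emptyset+N_{h,h'}\\
 &\le2H\omega_\emptyset+N_{h,h'} .
\end{align*}
The inequality holds because each single condition has probability $1/H$. For given $i,j$, at most four pairs $(h,h')$ lie in $\{i,j\}^2$. Using~\eqref{eq:gamma} for the terms $N_{h,h'}$, the contribution of $\{s,s'\}$ to~\eqref{eq:pairs} is
\[
 \frac1{H^2}\sum_{h,h'}\ \sum_{t,i,j}\big[h,h'\in\{i,j\}\big]\Tr M_{tij}\,\omega^{h,h'}\le\frac{4\cdot2H}{H^2}+4\eta .
\]
There are at most $S^2/2$ pairs, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sim} with $\mu_\emptyset=(\mu_*)_+$ and $q_s=\|\bar\mu_s\|_1$. Lemmas~\ref{lem:step1}--\ref{lem:step3} give $\delta=\ve_1+S\ve_2+\ve_3$. The entries of $\M(\sigma_{s,v}-\sigma_\emptyset)$ sum to zero, so Lemma~\ref{lem:step2} also gives $\delta'=S\ve_2$. The security error is at most
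\[
 \frac{4S^2}H+\frac{24\cdot2^\ell SH^3}{2^b}+\big(2^{4b+1}S+2S^2\big)\eta
 +\Big(\frac{6\cdot2^\ell S}p+\frac{2\cdot2^\ell SD^2}{p^{1/300}}+\frac{2SHK}{\sqrt p}\Big).
\]
Since $K\le2p^{0.49}$, the last bracket is at most $12\cdot2^\ell SHD^2p^{-1/300}$. By~\eqref{eq:par1}, \eqref{eq:par2}, and~\eqref{eq:par3}, the four terms are at most $\frac14$, $\frac3{16}$, $\frac14$, and $\frac3{16}$ times $2^{-\lambda}$. Their sum is at most $\frac78\,2^{-\lambda}$, and it also bounds the correctness error $\nu$.

Both $\log D$ and $\log p$ are polynomial in $g,\lambda,e$, and the public prime $p$ can be found in randomised polynomial time. Preparation and evaluation use qubit Clifford operations, modular arithmetic, phase gates, and the Fourier transform over $\FF_p$. The last two can be implemented to exponentially small error in polynomial time~\cite{Kit}. The remaining $\frac18\,2^{-\lambda}$ covers this error.
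\end{proof}

\begin{remark}
Some bound on shared entanglement is necessary. With enough ebits, one laboratory can teleport its system to the other, where Bell measurements reveal all the labels and hence all the tables.
\end{remark}

\section{Consequences for privacy amplification}

We can now give the adversary the device described in the Introduction.

\begin{theorem}\label{thm:pa}
Let $N\ge1$ and $\ve\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $f_s\colon\{0,1\}^N\to\{0,1\}^m$ be a hash family such that $(x,s)\mapsto f_s(x)$ has a circuit of size $g$, and let $1\le\ell\le m$. There is an efficiently preparable state $\rho_{XE}$, with $X$ uniform on $\{0,1\}^N$ and with $E$ consisting of $\poly(g,\log\frac1\ve)$ qubits, such that
\[ H_{\min}^{\ve,\SEP}(X|E)_\rho\ge N-\ell,\qquad p^{\SEP}_{\rm guess}(X|E)_\rho\le2^{\ell-N}+\ve, \]
and $\Delta_{\LOCC}(\rho,f_s)\ge1-2^{-\ell}-\ve$ for every seed $s$.
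\item[(ii)] There is a finite-dimensional state $\rho_{XE}$, with $X$ uniform on $\{0,1\}^N$, such that
\[ H_{\min}^{\ve,\PPT}(X|E)_\rho\ge N-1,\qquad p^{\PPT}_{\rm guess}(X|E)_\rho\le2^{1-N}+\ve, \]
and $\Delta_{\LO}(\rho,f)\ge\frac12$ for every $m\ge1$ and every function $f\colon\{0,1\}^N\to\{0,1\}^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $C_x(s)$ be the first $\ell$ bits of $f_s(x)$. These functions and the $2^\ell$ constant functions are programs of one layout of size $O(g)$, to which we apply Theorem~\ref{thm:main}. For (ii), put $\ell=1$, let the inputs $s$ range over all Boolean functions on $\{0,1\}^N$, set $C_x(s)=s(x)$, and apply Proposition~\ref{prop:table}. In both cases choose the error $\ve'\le\ve/(1+2^\ell)$ and let $\rho_x=\rho_{C_x}$.

The honest evaluation predicts the first $\ell$ bits of the key. It does so with probability at least $1-\ve$ in (i) and with certainty in (ii). The bounds on $\Delta$ follow from~\eqref{eq:predict}.

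Now take a measurement $\M$ in the relevant class, with simulator $(q,W)$. Put $\bar W=\sum_sq(s)\,\EE_vW_{s,v}$. For every $x$ we have the entrywise inequality
\begin{equation}\label{eq:dom}
 \sum_sq(s)\,W_{s,C_x(s)}\le2^\ell\,\bar W .
\end{equation}
If the outcomes are guesses of $x$, the simulated guess is therefore correct with probability at most $2^{\ell-N}$. The actual guess is correct with probability at most $2^{\ell-N}+\ve'$.

For the entropy, let $\sigma_E$ be the uniform mixture of the states of the constant functions. It does not depend on $\M$, and $\frac12\|\M(\sigma_E)-\bar W\|_1\le\ve'$. Together with~\eqref{eq:dom}, this gives
\[ \big\|\M(\rho_x-2^\ell\sigma_E)_+\big\|_1\le\ve'+2^\ell\ve'\le\ve \]
for every $x$ and $\M$. Thus $\gamma=2^{\ell-N}$ is feasible in~\eqref{eq:hmin}.
\end{proof}

By monotonicity, part (ii) applies to every class with $\LO\subseteq\MM\subseteq\PPT$. For such a class, no lower bound on $H_{\min}^{\ve,\MM}$ alone guarantees even one bit of key with secrecy error below $1/2$. The same is true of the measured smooth collision entropy of~\cite{RT} restricted to $\MM$, since it is at least the min-entropy.

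\begin{remark}
Fixing $\sigma_E=\rho_E$ in~\eqref{eq:hmin} does not restore the lemma. In (ii), store only the Boolean functions that take each value with probability at least $1/4$. The left side of~\eqref{eq:dom} is then at most four times its average over $x$. With $\ve'\le\ve/5$, the modified entropy is at least $N-2$. If the first bit of $f$ is not stored, it can be predicted with probability above $3/4$ without a measurement. Hence $\Delta_{\LO}(\rho,f)\ge1/4$ for all $f$.
\end{remark}

\begin{remark}
The side information does have to be large. Suppose that laboratory $A$ holds $j$ qubits. Teleporting them through a maximally mixed state, which contains $j$ ebits with weight $4^{-j}$, shows that the unrestricted guessing probability is at most $4^jp^{\LOCC}_{\rm guess}$. The usual leftover hash lemma~\cite{TSSR} then applies with a loss of $2j$ bits.
\end{remark}

\section{Other classes of measurements}

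\subsection{Converse bound for PPT measurements}

PPT measurements are known to be much stronger than separable ones on generic states~\cite{AL}. For one-time programs, the difference is exponential in the number of qubits.

\begin{proposition}\label{prop:ppt}
Let $\ve<1/2$. If states of total dimension $D$ form an $\ve$-one-time program against $\PPT$ for the affine functions $\FF_2^k\to\FF_2$, then
\[ 2\ln(4D)\ge\Big(\frac{1-2\ve}{2\ve+2^{-k/2}}\Big)^2 . \]
\end{proposition}
\begin{proof}
Let $S=2^k$, and let $O_s$ be the difference of the two elements of the honest measurement for $s$. Then $\|O_s\|_\infty\le1$, $\|O_s^\Gamma\|_\infty\le1$, and $(-1)^{C(s)}\Tr O_s\rho_C\ge1-2\ve$. For signs $c\in\{\pm1\}^S$, put
\[ O_c=\sum_sc_sO_s,\qquad m_c=\|O_c\oplus O_c^\Gamma\|_\infty,\qquad \chi_c(C)=\sum_sc_s(-1)^{C(s)} . \]
Averaging over $c$ removes the cross terms, so
\begin{equation}\label{eq:pptlow}
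 \EE_c\,\EE_C\ \chi_c(C)\Tr O_c\rho_C\ge(1-2\ve)S .
\end{equation}

If $m_c>0$, then $\frac12(\id\pm O_c/m_c)$ is a PPT measurement. By security, $\Tr O_c\rho_C/m_c$ is within $2\ve$ of a function $a+\sum_sa_s(-1)^{C(s)}$ with $\sum_s|a_s|\le1$. For a uniform affine function $C$, the signs $(-1)^{C(s)}$ are unbiased and pairwise independent. In particular $\EE_C|\chi_c(C)|\le\sqrt S$, and
\begin{equation}\label{eq:pptup}
 \EE_C\ \chi_c(C)\Tr O_c\rho_C\le m_c\big(1+2\ve\sqrt S\big).
\end{equation}
This also holds when $m_c=0$.

For Hermitian $j\times j$ matrices $B_s$, one has $\EE_c\|\sum_sc_sB_s\|_\infty\le\big(2\|\sum_sB_s^2\|_\infty\ln(2j)\big)^{1/2}$~\cite[Theorem~4.1.1]{Tro}. Taking $B_s=O_s\oplus O_s^\Gamma$ gives $\EE_c\,m_c\le\sqrt{2S\ln(4D)}$. Combining this with~\eqref{eq:pptlow} and~\eqref{eq:pptup} proves the claim.
\end{proof}

For $\ve=2^{-k}$, the affine functions thus need $\Omega(2^k)$ qubits against PPT measurements, while $\poly(k)$ qubits suffice against separable measurements.

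\subsection{Isolated qubits}

In this subsection, LOCC refers to finite protocols in which every qubit is a separate party. A \emph{bit memory} stores two bits $a_0,a_1$ in a state $\xi_{a_0a_1}$ that can be prepared by LOCC, and from which either bit can be read by LOCC.

Following~\cite[Definition~2.4]{Liu15}, call the memory \emph{$\ve_0$-secure} if the following holds for uniform bits $A_0,A_1$. For every LOCC measurement with outcome $T$, there is a binary random variable $I$ such that
\[ \big\|P_{A_IA_{1-I}IT}-P_{\rm unif}\times P_{A_{1-I}IT}\big\|_1\le\ve_0 . \]
Liu constructs efficient bit memories of size $\poly(n)$ that are $2^{-\Omega(n)}$-secure, except with exponentially small probability over a public choice of hash functions~\cite[Theorem~3.1 and Corollary~3.2]{Liu15}. We use only the consequence that the sum of the bits is hidden:
\begin{equation}\label{eq:xor}
 \sum_t\big|\EE_{a_0,a_1}(-1)^{a_0+a_1}\Tr M_t\,\xi_{a_0a_1}\big|\le\ve_0\qquad\text{for every LOCC measurement.}
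\end{equation}

\begin{theorem}\label{thm:iso}
The programs of any layout of size $g$ can be encoded efficiently in $\poly(g)$ bit memories and classical bits. Honest evaluation is efficient, uses LOCC, and succeeds whenever the memories that it opens are read correctly. If the memories are $\ve_0$-secure, then the security condition of Definition~\ref{def:otp} holds against LOCC with error $2^{\poly(g)}\ve_0$.
\end{theorem}

With Liu's memories, and for a good choice of their public hash functions, this gives security error $2^{-\lambda}$ on $\poly(g,\lambda)$ isolated qubits.

\begin{proof}
Make the layout affine-complete and apply Lemma~\ref{lem:garble}. Repeat the construction of Lemma~\ref{lem:graph}, but give the $j$-th edge two uniform shares $a^j=(a^j_0,a^j_1)$ stored in a bit memory. Correctness follows as before.

Refine the adversary's outcome $t$ to the full transcript, so that $M_t$ is a product over all qubits. Given the shares and the classical string $z'$, the probability of $t$ has the form
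\[ f^0_t(z')\prod_{j=1}^{|\mathcal E|}f^j_t(a^j) \]
with non-negative factors. Discard outcomes that never occur, and rescale so that $f^j_t$ has mean one for $j\ge1$. Put
\[ w_t=\EE_{z'}f^0_t(z'),\qquad \beta^j_t=\EE_a(-1)^{a_0+a_1}f^j_t(a). \]
An adversary holding only memory $j$ can simulate all other devices classically, with independent uniform contents. So~\eqref{eq:xor} gives $\sum_tw_t|\beta^j_t|\le\ve_0$.

For $j\ge 1$, replace $f^j_t(a)$ by $\tilde f^j_t(a)=f^j_t(a)-(-1)^{a_0+a_1}\beta^j_t+|\beta^j_t|$. We have
\[ 0\le f^j_t\le\tilde f^j_t\le6,\qquad \tilde f^j_t-f^j_t\le2|\beta^j_t|,\qquad f^0_t\le2^{|V|}w_t . \]
Replacing one factor at a time, the outcome vector changes in total by at most $\delta=2^{|V|}6^{|\mathcal E|}|\mathcal E|\,\ve_0$ in $\ell_1$ norm.

Each $\tilde f^j_t$ is non-negative and is a function of $a_0$ plus a function of $a_1$. After shifting a constant between them, both summands are non-negative. Expanding the product gives non-negative terms, each depending on $z'$ and on one chosen share per edge.

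For a given term, let $U$ be the set of vertices all of whose shares are chosen. It is an independent set. For $i\notin U$, the bit $z'_i$ is made uniform by a share that appears nowhere else in the term. After averaging over the shares, the term therefore depends only on $z|_U$. Lemma~\ref{lem:garble} now yields non-negative vectors $\mu_{s,v}$ such that, for every program $G$, the outcome distribution is within $\delta$ of $\sum_s\mu_{s,G(s)}$.

In particular $\big|\sum_s\|\mu_{s,L(s)}\|_1-1\big|\le\delta$ for every affine $L$. Average this over $L$, once without conditioning and once conditioned on $L(s)=v$. Pairwise independence gives $\big|\|\mu_{s,v}\|_1-q_s\big|\le2\delta$, where $q_s=\EE_v\|\mu_{s,v}\|_1$. By Lemma~\ref{lem:sim}, the security error is at most $(2^{k+1}+1)\delta$.
\end{proof}

\section{Discussion}

Two laboratories with no quantum channel and bounded shared entanglement can be given exactly one use of an arbitrary circuit, at polynomial cost and up to exponentially small error. Data hiding can thus enforce a choice among exponentially many readings of a secret, made after the state has been distributed.

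For privacy amplification, this marks a limit of the programme proposed in~\cite{RT}. Against a global adversary, high min-entropy excludes side information that reliably answers every seed, because the answers could be read gently one after another. Under LOCC a deterministic answer can still destroy the state, and the restricted min-entropy misses the attack. Standard security proofs, which bound the entropy against all measurements, are unaffected. Our examples are one-shot. They do not decide which rates are achievable for many copies of a fixed source, and they say nothing about computational restrictions.

Several questions about the construction remain open. The simulator uses the heavy sets of every outcome, and we do not know how to make it efficient. The proof treats a single program, and its use of one system much larger than all the rest does not directly extend to several independently prepared programs. The states are entangled and are assumed to be stored without noise. Finally, the polynomial overhead is far from practical. A construction with separable states, noise tolerance, or nearly linear size would be of considerable interest.

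\begin{thebibliography}{99}\small

\bibitem{AL} G.~Aubrun and C.~Lancien, \emph{Locally restricted measurements on a multipartite quantum system: data hiding is generic}, Quantum Inf. Comput. \textbf{15}, 513 (2015).

\bibitem{BBCM} C.~H.~Bennett, G.~Brassard, C.~Cr\'epeau, and U.~Maurer, \emph{Generalized privacy amplification}, IEEE Trans. Inf. Theory \textbf{41}, 1915 (1995).

\bibitem{Bou} J.~Bourgain, \emph{More on the sum-product phenomenon in prime fields and its applications}, Int. J. Number Theory \textbf{1}, 1 (2005).

\bibitem{BGS} A.~Broadbent, G.~Gutoski, and D.~Stebila, \emph{Quantum one-time programs}, CRYPTO 2013, arXiv:1211.1080.

\bibitem{DFSS} I.~Damg{\aa}rd, S.~Fehr, L.~Salvail, and C.~Schaffner, \emph{Oblivious transfer and linear functions}, CRYPTO 2006.

\bibitem{DLT} D.~P.~DiVincenzo, D.~W.~Leung, and B.~M.~Terhal, \emph{Quantum data hiding}, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002).

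\bibitem{EW} T.~Eggeling and R.~F.~Werner, \emph{Hiding classical data in multipartite quantum states}, Phys. Rev. Lett. \textbf{89}, 097905 (2002).

\bibitem{GKR} S.~Goldwasser, Y.~T.~Kalai, and G.~N.~Rothblum, \emph{One-time programs}, CRYPTO 2008.

\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, \emph{Rectangles are nonnegative juntas}, SIAM J. Comput. \textbf{45}, 1835 (2016).

\bibitem{GISVW} V.~Goyal, Y.~Ishai, A.~Sahai, R.~Venkatesan, and A.~Wadia, \emph{Founding cryptography on tamper-proof hardware tokens}, TCC 2010.

\bibitem{HRW} E.~H\"anggi, R.~Renner, and S.~Wolf, \emph{The impossibility of non-signaling privacy amplification}, Theor. Comput. Sci. \textbf{486}, 27 (2013).

\bibitem{ILL} R.~Impagliazzo, L.~A.~Levin, and M.~Luby, \emph{Pseudo-random generation from one-way functions}, STOC 1989.

\bibitem{Kit} A.~Yu.~Kitaev, \emph{Quantum measurements and the Abelian stabilizer problem}, arXiv:quant-ph/9511026 (1995).

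\bibitem{KRBM} R.~K\"onig, R.~Renner, A.~Bariska, and U.~Maurer, \emph{Small accessible quantum information does not imply security}, Phys. Rev. Lett. \textbf{98}, 140502 (2007).

\bibitem{KRS} R.~K\"onig, R.~Renner, and C.~Schaffner, \emph{The operational meaning of min- and max-entropy}, IEEE Trans. Inf. Theory \textbf{55}, 4337 (2009).

\bibitem{Liu14a} Y.-K.~Liu, \emph{Building one-time memories from isolated qubits}, ITCS 2014, arXiv:1304.5007.

\bibitem{Liu14b} Y.-K.~Liu, \emph{Single-shot security for one-time memories in the isolated qubits model}, CRYPTO 2014, arXiv:1402.0049.

\bibitem{Liu15} Y.-K.~Liu, \emph{Privacy amplification in the isolated qubits model}, EUROCRYPT 2015, arXiv:1410.3918.

\bibitem{Lock} \emph{Locking two-way distillable entanglement and the secret key rate with one classical bit}, arXiv:2612.26590 (2026).

\bibitem{MM} S.~Mansfield and A.~Mudgal, \emph{A quadratic Vinogradov mean value theorem in finite fields}, Q. J. Math. (2024), arXiv:2310.02950.

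\bibitem{MWW} W.~Matthews, S.~Wehner, and A.~Winter, \emph{Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding}, Commun. Math. Phys. \textbf{291}, 813 (2009).

\bibitem{RT} B.~Regula and M.~Tomamichel, \emph{Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification}, arXiv:2603.04493 (2026).

\bibitem{Ren} R.~Renner, \emph{Security of quantum key distribution}, Ph.D. thesis, ETH Zurich (2005), arXiv:quant-ph/0512258.

\bibitem{Sta25} L.~Stambler, \emph{Information theoretic one-time programs from geometrically local $\mathrm{QNC}_0$ adversaries}, arXiv:2503.22016 (2025).

\bibitem{Sta26} L.~Stambler, \emph{Towards simple and useful one-time programs in the quantum random oracle model}, arXiv:2601.13258 (2026).

\bibitem{TDL} B.~M.~Terhal, D.~P.~DiVincenzo, and D.~W.~Leung, \emph{Hiding bits in Bell states}, Phys. Rev. Lett. \textbf{86}, 5807 (2001).

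\bibitem{TSSR} M.~Tomamichel, C.~Schaffner, A.~Smith, and R.~Renner, \emph{Leftover hashing against quantum side information}, IEEE Trans. Inf. Theory \textbf{57}, 5524 (2011).

\bibitem{Tro} J.~A.~Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).

\bibitem{WC} M.~N.~Wegman and J.~L.~Carter, \emph{New hash functions and their use in authentication and set equality}, J. Comput. Syst. Sci. \textbf{22}, 265 (1981).

\bibitem{WF} W.~K.~Wootters and B.~D.~Fields, \emph{Optimal state-determination by mutually unbiased measurements}, Ann. Phys. \textbf{191}, 363 (1989).

\end{thebibliography}

\appendix

\section{The cubic two-source extractor}\label{app:ext}

We use the following result of Mansfield and Mudgal~\cite[Theorem~1.3 with $s=3$]{MM}. There are absolute constants $c_1,c_2>0$ such that, for every prime $p$ and every $Y\subseteq\FF_p$ with $|Y|\le c_1\sqrt p$, the system
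\begin{equation}\label{eq:vino}
 y_1+y_2+y_3=y_4+y_5+y_6,\qquad y_1^2+y_2^2+y_3^2=y_4^2+y_5^2+y_6^2
\end{equation}
has at most $c_2|Y|^{4-1/9}$ solutions in $Y^6$.

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
We first bound
\[ \Sigma=\sum_{y,y'}\phi(y)\psi(y')\,\zeta^{\,\xi(y-y')^3}\qquad(\xi\in\FF_p\setminus\{0\}). \]
The function $K|\phi|$ is a convex combination of indicators of sets of size at most $K$. Padding these sets with points that carry random signs, we write $\phi$ as a convex combination of functions that have modulus $1/K$ on exactly $K$ points and vanish elsewhere. The same holds for $\psi$. By bilinearity, we may assume that both have this form.

Absorb the phases $\zeta^{\xi y^3}$ and $\zeta^{-\xi y'^3}$ into $\phi$ and $\psi$. Regard them as functions on $\FF_p^2$ supported on the parabola $\{(y,y^2)\}$. With the nondegenerate bilinear form $\langle a,b\rangle=3\xi(a_1b_2-a_2b_1)$, we have
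\[ \Sigma=\sum_{a,b\in\FF_p^2}\phi(a)\psi(b)\,\zeta^{\langle a,b\rangle}. \]
Write $\psi^{*3}$ for the threefold convolution. Jensen's inequality gives
\[
 |\Sigma|^3\le\sum_a|\phi(a)|\,\Big|\sum_b\psi(b)\zeta^{\langle a,b\rangle}\Big|^3=\sum_{a,b}\phi_1(a)\,\psi^{*3}(b)\,\zeta^{\langle a,b\rangle}
\]
for some $\phi_1$ with $|\phi_1|=|\phi|$. Since $\|\psi^{*3}\|_1\le1$, we can repeat this step in the other variable. The Cauchy--Schwarz inequality and Parseval's identity then give
\[
 |\Sigma|^9\le\sum_b|\psi^{*3}(b)|\,\Big|\sum_a\phi_1^{*3}(a)\zeta^{\langle a,b\rangle}\Big|\le p\,\|\psi^{*3}\|_2\,\|\phi_1^{*3}\|_2 .
\]
The square of each of these norms is at most $K^{-6}$ times the number of solutions of~\eqref{eq:vino} in a set of size $K$. For large $p$ we have $K\le c_1\sqrt p$, and so
\[ |\Sigma|^9\le c_2\,p\,K^{-19/9}\le c_2\,p^{-31/900}. \]
Thus $|\Sigma|=O(p^{-1/262})$, uniformly in $\xi,\phi,\psi$.

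Finally, the condition $\kappa(a)=c$ says that $a^3\bmod p$ lies in a certain interval of integers. Expand the indicator of this interval in the characters of $\FF_p$. The constant coefficient is within $1/p$ of $2^{-\ell}$. By summing a geometric series, the coefficient at $\xi\in\{1,\dots,p-1\}$ has modulus at most $1/(2\min\{\xi,p-\xi\})$. These moduli sum to at most $1+\ln p$. The quantity in the lemma is therefore $O(p^{-1/262}\ln p)$ with an absolute implied constant. This is at most $p^{-1/300}$ for all sufficiently large $p$.
\end{proof}

\end{document}
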